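# EXACT THRESHOLDS FOR VARIATIONAL PROBLEMS OVER MOVING PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational problems with a strongly monotone Lipschitz operator $F$ and a uniformly prox-regular constraint set that depends on the unknown in a Lipschitz way. We determine how small $F$ must be at one feasible point to guarantee a solution. In finite dimensions greater than one, the exact bound is an explicit number $M_2$. In infinite dimensions, under a local condition on the projections that all translated sets satisfy, it is a strictly smaller number $M_1$. Under the same condition, a projection scheme converges linearly below $M_1$. Above $M_1$, no method that accesses the moving set through evaluations has a uniform rate of convergence, even on solvable problems in $\mathbb R^6$.

*Key words and phrases:* Prox-regularity, Quasi-variational inequality, Projection method, Lower bound.

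*Mathematics Subject Classification.* 49J40, 49J53, 47H10, 65K15.

## 1. INTRODUCTION

In many equilibrium models the admissible set depends on the state that is being sought. Bounkhel, Tadj and Hamdi [3] formulated such models without convexity as

$$\text{(SNVP)}\qquad \text{Find } x^*\in C(x^*) \text{ such that } -F(x^*)\in N(C(x^*);x^*).$$

Here the sets $C(x)$ are uniformly $r$-prox-regular subsets of a Hilbert space, $N$ is the proximal normal cone, and $F$ is $\alpha$-strongly monotone and $\beta$-Lipschitz. Their model case is a translated set, $C(x)=S+f(x)$.

The convergence theorem [3, Theorem 4.2] rests on two restrictions. First, the projection of every point onto $C(x)$ must be Lipschitz in $x$, with a constant smaller than $1-\sqrt{1-\alpha^2/\beta^2}$. Second, $\|F(x^n)\|$ must remain small along the whole sequence of iterates, which is not known in advance. We ask what can be guaranteed from the starting point $x^0\in C(x^0)$ alone.

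For convex values, Nesterov and Scrimali [8] raised the admissible Lipschitz constant to $\alpha/\beta$, and Wachsmuth [13] showed that this value is optimal for translated sets. No bound on the size of $F$ is needed there. For a fixed prox-regular set and a gradient operator, Balashov [2] proved linear convergence when $r$ is large enough. For other work on fixed prox-regular sets, see for example [1, 9]. We know of no sharp result for sets that are both nonconvex and moving.

Let $\kappa\in(0,\alpha/\beta)$ be the Lipschitz constant of $C$. In (2.3) below we define two numbers $0<M_1<M_2$, depending only on $\alpha,\beta,\kappa,r$, and we prove the following.

1. In finite dimensions, (SNVP) is solvable if $\|F(x^0)\|\le M_2$, with no hypothesis on the projections. Every larger bound fails in the plane.
2. Suppose that the projection onto $C(x)$ is $\kappa$-Lipschitz in $x$ within distance $r/2$ of the sets. If $\|F(x^0)\|<M_1$, then (SNVP) is solvable in every Hilbert space, and a projection scheme converges linearly. Every bound larger than $M_1$ admits unsolvable problems in $\ell^2$.
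3. For every bound larger than $M_1$, no fixed number of evaluations of $C$ suffices to locate a solution to within a certain fixed distance, even for solvable problems in $\mathbb R^6$.

In all the counterexamples $F$ is linear and $C(x)$ is a translated sphere.

Section 2 contains the definitions and an a priori estimate on which both existence proofs depend. Statements 1 and 2 are proved in Section 3, and statement 3 in Section 4.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. For a nonempty closed set $S\subset H$, we write $d_S$, $Proj_S$ and $N(S;\cdot)$ for the distance function, the metric projection and the proximal normal cone.

**Definition 2.1.** The set $S$ is *uniformly $r$-prox-regular* if
$$\langle \nu,p'-p\rangle\le \frac{\|\nu\|}{2r}\|p'-p\|^2\quad\text{for all } p,p'\in S,\ \nu\in N(S;p).\tag{2.1}$$

For such a set, every $z$ with $d_S(z)<r$ has exactly one nearest point $p$, and $z-p\in N(S;p)$ (see [4, 10]). We put $Q_S(z):=z-p$. Expanding a square in (2.1) shows that $d_S(p+\nu)=\|\nu\|$ whenever $\nu\in N(S;p)$ and $\|\nu\|\le r$.

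If $V$ is a closed subspace, the sphere $S=\{u\in V:\|u\|=r\}$ is uniformly $r$-prox-regular, and $N(S;u)=\mathbb Ru+V^\perp$.

We fix $0<\alpha\le\beta$, $0<\kappa<\alpha/\beta$ and $0<r<\infty$.

**Assumptions $\mathcal A_1$.**

1. $F:H\to H$ is $\beta$-Lipschitz, and $\langle F(x)-F(x'),x-x'\rangle\ge\alpha\|x-x'\|^2$ for all $x,x'$.
2. Each $C(x)$ is nonempty, closed and uniformly $r$-prox-regular, and $|d_{C(x)}(z)-d_{C(x')}(z)|\le\kappa\|x-x'\|$ for all $x,x',z$.
3. A point $x^0\in C(x^0)$ is given. We write $y^0:=F(x^0)$.

**Assumptions $\mathcal A_2$.** In addition to $\mathcal A_1$,
$$\|Proj_{C(x)}(z)-Proj_{C(x')}(z)\|\le\kappa\|x-x'\|\quad\text{whenever } d_{C(x)}(z),\,d_{C(x')}(z)<r/2.\tag{2.2}$$

Under $\mathcal A_1$, $F$ is a bi-Lipschitz bijection of $H$. Section 4 of [3] allows compact set values for $F$, but it is well known that a monotone Hausdorff Lipschitz mapping on all of $H$ is single-valued. Indeed, let $y,y'\in F(x)$ and choose $y_t\in F(x+t(y'-y))$ with $y_t\to y$ as $t\downarrow0$. Then $\langle y_t-y',y'-y\rangle\ge0$ gives $y=y'$.

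By a *translation problem* we mean data satisfying items 1 and 3 of $\mathcal A_1$ with $C(x)=S+f(x)$, where $S$ is uniformly $r$-prox-regular and $f$ is $\kappa$-Lipschitz.

**Proposition 2.1.** *If $S$ is uniformly $r$-prox-regular, then $Q_S$ is nonexpansive on $\{d_S<r/2\}$. Every translation problem satisfies $\mathcal A_2$.*

*Proof.* Write $z=p+\nu$ and $z'=p'+\nu'$, with $\nu=Q_S(z)$ and $\nu'=Q_S(z')$. By (2.1), $2\langle\nu-\nu',p-p'\rangle\ge-\|p-p'\|^2$. Hence $\|z-z'\|^2\ge\|\nu-\nu'\|^2$. The second assertion follows from $d_{C(x)}(z)=d_S(z-f(x))$ and $Proj_{C(x)}(z)=z-Q_S(z-f(x))$. □

**Remark 2.2.** In [3] the inequality in (2.2) is required for all $z\in H$. This presupposes unique nearest points, which in finite dimensions forces convexity by the Bunt–Motzkin theorem. Contrary to [3, Example 4.1], the global inequality can fail for translations. At depth $d$ inside a circle of radius $r$, the tangential derivative of $Q_S$ has modulus $d/(r-d)$, which is unbounded. This formula also shows that $r/2$ cannot be increased in Proposition 2.1.

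We now define the thresholds. Put
$$\theta=\arccos\frac\alpha\beta,\qquad A=\frac{\beta}{1-\kappa^2},\qquad c=Ae^{i\theta},\qquad D=\{\lambda\in\mathbb C:|\lambda-c|\le\kappa A\}.$$
The least real part of a point of $D$ is
$$m=A(\cos\theta-\kappa)=\frac{\alpha-\kappa\beta}{1-\kappa^2}>0 .$$
For $\mu\ge 0$ let $\Phi(\mu)=\min_{\lambda\in D}\big(|\lambda|-|\lambda-\mu|\big)$, and set
$$M_1=r\,\Phi(m),\qquad M_2=r\max_{\mu\ge0}\Phi(\mu).\tag{2.3}$$
The function $\Phi$ is continuous and concave, with $\Phi(0)=0$ and $\Phi(\mu)\le\mu$. The use of a complex region to describe the increments of an operator follows the scaled relative graphs of [11].

Define $\tau(\varphi)=2A(\cos(\theta+\varphi)-\kappa)$ and $\lambda(\varphi)=c-\kappa Ae^{-i\varphi}\in D$. For real $s$,
$$|se^{-i\varphi}-\lambda(\varphi)|^2-|\lambda(\varphi)|^2=s\,(s-\tau(\varphi)).\tag{2.4}$$

**Lemma 2.3.** *Let $\varphi^*$ maximize $\tau(\varphi)\sin\varphi$ on $[0,\pi/2]$. Put $\lambda^*=\lambda(\varphi^*)$ and $\mu^*=\operatorname{Re}\lambda^*$. Then*
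$$M_2/r=\Phi(\mu^*)=\tau(\varphi^*)\sin\varphi^*=|\lambda^*|-\operatorname{Im}\lambda^* .$$
*Moreover $\operatorname{Im}\lambda^*>0$, $m<\mu^*<2m$, $\Phi>0$ on $(0,\mu^*]$, and $0<M_1<M_2$.*

*Proof.* Write $\tau^*=\tau(\varphi^*)$ and $p=\tau^*\sin\varphi^*$. The maximum is positive and attained in the interior, so $\cos(\theta+2\varphi^*)=\kappa\cos\varphi^*$. It follows that
$$\tau^*\cos\varphi^*=A(\cos\theta-\kappa\cos\varphi^*)=\mu^*>m.$$
Thus $Z^*:=\tau^*e^{-i\varphi^*}=\mu^*-ip$. Also $\operatorname{Im}\lambda^*=A(\sin\theta+\kappa\sin\varphi^*)>0$. By (2.4), $|\lambda^*|=|\lambda^*-Z^*|=\operatorname{Im}\lambda^*+p$. Therefore
$$\Phi(\mu)\le|\lambda^*|-|\lambda^*-\mu|\le p,$$
and the last inequality is strict for $\mu\ne\mu^*$.

To prove $\Phi(\mu^*)\ge p$, put $k=1+\kappa A/\tau^*$. Since $c=\lambda^*+(k-1)Z^*$, the point $c/k$ has real part $\mu^*$. Its imaginary part is nonnegative. So every $Z$ with $|Z-\mu^*|\le p$ satisfies $|Z-c/k|\le|Z^*-c/k|$, that is,
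$$k|Z|^2-2\langle Z,c\rangle\le k|Z^*|^2-2\langle Z^*,c\rangle=-\kappa A\tau^*.$$
For $\lambda\in D$, the inequality $2|Z|\le\tau^*+|Z|^2/\tau^*$ then gives
$$|Z-\lambda|^2-|\lambda|^2\le|Z|^2-2\langle Z,c\rangle+2\kappa A|Z|\le0 .$$
Maximizing over $Z$ yields $|\lambda-\mu^*|+p\le|\lambda|$, as required.

Concavity now gives $\Phi>0$ on $(0,\mu^*]$, so $0<\Phi(m)<p$. Finally, testing with the point of $D$ whose real part is $m$ gives $\Phi\le0$ on $[2m,\infty)$. Hence $\mu^*<2m$. □

The next lemma shows that if $y^0$ is small, then certain values of $\|F\|$ cannot occur at a solution.

**Lemma 2.4.** *Assume $\mathcal A_1$. If $x$ solves (SNVP) and $\|F(x)\|=\mu r$, then $\|y^0\|\ge r\Phi(\mu)$.*

*Proof.* Put $y=F(x)$ and $L=\|x-x^0\|$. Since $\Phi(\mu)\le\mu$, we may assume $\|y^0\|<\|y\|$. Then $L>0$, and the angle $\varphi$ between $y$ and $y-y^0$ is less than $\pi/2$. Let $\psi$ be the angle between $y$ and $x-x^0$. Let $\chi<\pi/2$ be the angle between $y-y^0$ and $x-x^0$.

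As $-y$ is normal to $C(x)$ at $x$, and $d_{C(x)}(x^0)\le\kappa L$, we have
$$r=d_{C(x)}(x-y/\mu)\le\|x-x^0-y/\mu\|+\kappa L.$$
If $\kappa L\le r$, moving $\kappa L$ to the left and squaring gives
$$\cos\psi\le\kappa+\frac{(1-\kappa^2)L}{2r}.\tag{2.5}$$
If $\kappa L>r$, the right side of (2.5) exceeds $(1+\kappa^2)/(2\kappa)\ge1$, so (2.5) holds in this case too.

Let $w=\|y-y^0\|/L$. Then $w\le\beta$ and $w\cos\chi\ge\beta\cos\theta$, and hence $w\sin\chi\le\beta\sin\theta$. Since $\psi\le\varphi+\chi\le\pi$, (2.5) shows that $s:=\|y-y^0\|/r$ satisfies
$$s\ge\frac{2w(\cos(\varphi+\chi)-\kappa)}{1-\kappa^2}\ge\tau(\varphi).$$
Put $Z=se^{-i\varphi}$ and $\lambda=\lambda(\varphi)$. By (2.4), $|Z-\lambda|\ge|\lambda|$. The law of cosines now gives
$$\|y^0\|/r=|\mu-Z|\ge|Z-\lambda|-|\lambda-\mu|\ge\Phi(\mu).\qquad\square$$

**Lemma 2.5.** *Assume $\mathcal A_1$, and let $\rho>1/(2m)$. Then*
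$$q:=\max_{\alpha\le w\le\beta}\frac{\sqrt{1-2\rho\alpha+\rho^2w^2}+\kappa}{\rho w}<1,$$
*and for all $x,x'$,*
$$\|x-x'-\rho(F(x)-F(x'))\|+\kappa\|x-x'\|\le q\rho\|F(x)-F(x')\|.\tag{2.6}$$

*Proof.* For $w\in[\alpha,\beta]$ we have $\rho w>\alpha/(2m)\ge(1+\kappa)/2>\kappa$, and
$$(\rho w-\kappa)^2-(1-2\rho\alpha+\rho^2w^2)\ge(1-\kappa^2)(2\rho m-1)>0.$$
So $q<1$. To obtain (2.6), expand the square of its first term and take $w=\|F(x)-F(x')\|/\|x-x'\|$. □

All our examples come from the next lemma. It reverses the substitution $u=x-f(x)$, which is used for convex sets in [13].

**Lemma 2.6.** *Let $H$ be a complex Hilbert space, regarded as a real one. Let $W:H\to H$ be $\kappa A$-Lipschitz, and put*
$$F(x)=\beta e^{i\theta}x,\qquad X(u)=\frac{u+W(u)/c}{1-\kappa^2}.$$
*Then $F$ satisfies item 1 of $\mathcal A_1$, $X$ is bijective, $f:=I-X^{-1}$ is $\kappa$-Lipschitz, and $F(X(u))=cu+W(u)$.*

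*If $C(x)=S+f(x)$ and $x=X(u)$, then $x\in C(x)$ if and only if $u\in S$. In that case $x$ solves (SNVP) if and only if $-(cu+W(u))\in N(S;u)$.*

*Proof.* The mapping $W/c$ is a contraction, so $X$ is bijective. Let $\Delta u,\Delta x,\Delta f$ and $\omega$ be corresponding increments of $u$, $X(u)$, $f(X(u))$ and $W(u)/c$. Then $(1-\kappa^2)\Delta x=\Delta u+\omega$ and $(1-\kappa^2)\Delta f=\kappa^2\Delta u+\omega$. Moreover
$$\kappa^2\|\Delta u+\omega\|^2-\|\kappa^2\Delta u+\omega\|^2=(1-\kappa^2)(\kappa^2\|\Delta u\|^2-\|\omega\|^2)\ge0 .$$
So $f$ is $\kappa$-Lipschitz. The remaining assertions follow from the definitions, since $x-f(x)=u$. □

In the examples we may take $r=1$, because $S,f,x^0$ can be replaced by $rS$, $rf(\cdot/r)$, $rx^0$. An example in $H$ also gives one in any $H\oplus H'$ with the same solutions: keep $S$, let $F=\alpha I$ on $H'$, and let $f$ ignore the new variable.

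## 3. MAIN RESULTS

Both existence proofs deform $F$ into an operator that vanishes at $x^0$. For $t\in[0,1]$ and $\rho>1/(2m)$, put
$$F_t=F-(1-t)y^0,\qquad z_t(x)=x-\rho F_t(x),\qquad d_t(x)=d_{C(x)}(z_t(x)).$$
When $d_t(x)<r$, put
$$R_t(x)=x-Proj_{C(x)}(z_t(x)).$$
If $R_t(x)=0$, then $x$ solves (SNVP) for $F_t$, and $d_t(x)=\rho\|F_t(x)\|$. Lemma 2.4, applied to $F_t$, gives
$$R_t(x)=0\ \Longrightarrow\ r\,\Phi\big(\|F_t(x)\|/r\big)\le t\|y^0\|.\tag{3.1}$$

### 3.1. $H$ Finite Dimensional

In this case condition (2.2) is not needed.

**Theorem 3.1.**

(i) *If $\mathcal A_1$ holds, $\dim H<\infty$ and $\|y^0\|\le M_2$, then (SNVP) has a solution.*

(ii) *If $\dim H\ge2$ and $M>M_2$, there is a translation problem in $H$ with $\|y^0\|\le M$ that has no solution.*

*Proof.* (i) By Lemma 2.3 we can choose $\rho\in(1/(2m),1/\mu^*)$. The mapping $(t,x)\mapsto R_t(x)$ is continuous where $d_t(x)<r$. Indeed, the projections are locally bounded, and each of their cluster points is the unique nearest point for the limiting data.

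Fix $t_1\in(0,1)$ and consider the bounded, relatively open set
$$O=\{(t,x)\in[0,t_1]\times H:\ d_t(x)<r,\ \|F_t(x)\|<\mu^*r\}.$$
The zeros of $R$ in $O$ form a compact set. To see this, note that a limit $(t,x)$ of such zeros has $d_t(x)\le\rho\mu^*r<r$, so it is again a zero. The equality $\|F_t(x)\|=\mu^*r$ is excluded by (3.1), because $t\|y^0\|<M_2$. By the general homotopy invariance of the Brouwer degree (see [6]), the degree of $R_t$ at $0$ on the slice $O_t$ is independent of $t$.

Since $\Phi>0$ on $(0,\mu^*]$, (3.1) shows that $x^0$ is the only zero of $R_0$ in $O_0$. Near $x^0$, (2.6) gives
$$\|R_0(x)-\rho F_0(x)\|=d_0(x)\le\|z_0(x)-x^0\|+\kappa\|x-x^0\|\le q\rho\|F_0(x)\|.$$
So on a small sphere about $x^0$, $R_0$ is linearly homotopic without zeros to $\rho F_0$. By strong monotonicity, $\rho F_0$ is homotopic in the same way to $x-x^0$. The degree is therefore $1$, and $R_{t_1}$ has a zero in $O_{t_1}$.

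Let $t_1\uparrow1$. These zeros are bounded, and any cluster point $x^*$ satisfies $d_1(x^*)\le\rho\mu^*r<r$ and $R_1(x^*)=0$.

(ii) Take $r=1$, $H=\mathbb C$, and let $S$ be the unit circle. By Lemma 2.3 there is $b\in(0,\operatorname{Im}\lambda^*)$ with $|\lambda^*|-b\le M$. Apply Lemma 2.6 with $W(u)=(\lambda^*-c)u-b$. The point $x^0=X(\overline{\lambda^*}/|\lambda^*|)$ is feasible, and $\|y^0\|=|\lambda^*|-b$.

A solution would give $\lambda^*u-b=\mu u$ with $|u|=1$ and $\mu$ real. Then $b=|\lambda^*-\mu|\ge\operatorname{Im}\lambda^*$, a contradiction. □

### 3.2. $H$ Not Necessarily Finite Dimensional

Let $0<M<M_1$. Choose $\mu\in(0,m)$ with $r\Phi(\mu)>M$, and then $\rho\in\big(\frac1{2m},\frac1{2\mu}\big)$. With $q$ as in Lemma 2.5, put
$$\eta=\frac13\Big(\frac r{2\rho}-\mu r\Big),\qquad h=\frac{(1-q)^2\eta}{4M},\qquad \xi=\frac{1+q}2,\qquad t_n=\min\{1,nh\}.$$
These numbers depend only on $\alpha,\beta,\kappa,r,M$. The scheme below updates the value of $F$, as in He's projection method [7]. It combines this update with the classical continuation method for contractions (see [6]).

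**Algorithm 3.1.** Starting from $x^0$, for $n\ge0$:

1. Compute $w^n=F(x^n)-\rho^{-1}R_{t_{n+1}}(x^n)$.
2. Select $x^{n+1}$ with $\|F(x^{n+1})-w^n\|\le\frac{1-q}4\|F(x^n)-w^n\|$.

Step 1 uses one projection. Step 2 can be carried out by $j$ iterations of the $\sin\theta$-contraction $u\mapsto u-\alpha\beta^{-2}(F(u)-w^n)$, started at $x^n$. Any fixed $j$ with $\frac\beta\alpha\sin^j\theta\le\frac{1-q}4$ suffices.

**Theorem 3.2.** *Assume that $\mathcal A_2$ holds and that $\|y^0\|\le M<M_1$. Then Algorithm 3.1 is well defined, and there is a solution $x^*$ of (SNVP) such that*
$$\|x^n-x^*\|\le\frac\eta\alpha\,\xi^{\,n-n_0}\qquad\text{for all } n\ge n_0:=\lceil1/h\rceil.$$

*Proof.* We use the complete metric $\operatorname{dist}_F(x,x')=\|F(x)-F(x')\|$ on $H$. Where $d_t(x)<r$, define $T_t(x)$ by
$$F(T_t(x))=F(x)-\rho^{-1}R_t(x)=(1-t)y^0-\rho^{-1}Q_{C(x)}(z_t(x)).$$
The fixed points of $T_t$ are the zeros of $R_t$. We construct by induction points $\bar x^n$ such that
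$$R_{t_n}(\bar x^n)=0,\qquad\|F_{t_n}(\bar x^n)\|<\mu r,\qquad e_n:=\operatorname{dist}_F(x^n,\bar x^n)\le\eta.$$
We begin with $\bar x^0=x^0$.

Given $\bar x^n$, let $B$ be the closed $\operatorname{dist}_F$-ball of radius $\eta$ about it. For $x,x'\in B$ and $t\in[t_n,t_{n+1}]$, (2.6) gives
$$\begin{aligned}d_{C(x)}(z_t(x'))&\le d_{t_n}(\bar x^n)+\kappa\|x-\bar x^n\|+\|z_t(x')-z_{t_n}(\bar x^n)\|\\&<\rho(\mu r+2\eta+hM)<r/2.\end{aligned}$$
Thus Proposition 2.1 and (2.2) apply at all these points. Inserting the term $Q_{C(x)}(z_{t'}(x'))$ and using (2.6), we obtain
$$\operatorname{dist}_F(T_t(x),T_{t'}(x'))\le q\operatorname{dist}_F(x,x')+2M|t-t'|\tag{3.2}$$
for $x,x'\in B$ and $t,t'\in[t_n,t_{n+1}]$.

Since $2Mh\le(1-q)\eta$, each $T_t$ is a contraction of $B$ into itself. Its fixed point $x_t$ satisfies $x_{t_n}=\bar x^n$ and
$$\operatorname{dist}_F(x_t,x_{t'})\le\frac{2M|t-t'|}{1-q}.$$
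By (3.1), the continuous function $t\mapsto\|F_t(x_t)\|$ never equals $\mu r$, so it stays below $\mu r$. Put $\bar x^{n+1}=x_{t_{n+1}}$.

Let $e'=\operatorname{dist}_F(x^n,\bar x^{n+1})$. By the choice of $h$, $e'\le e_n+(1-\xi)\eta$. By (3.2), $\|w^n-F(\bar x^{n+1})\|\le qe'$, and so $\|F(x^n)-w^n\|\le2e'$. Step 2 now gives
$$e_{n+1}\le qe'+\tfrac{1-q}{2}e'=\xi e'\le\xi(2-\xi)\eta\le\eta .$$
This completes the induction.

For $n\ge n_0$ we have $t_n=1$. Hence $\bar x^n$ equals one fixed solution $x^*$, and $e_{n+1}\le\xi e_n$. Finally, $\|x^n-x^*\|\le e_n/\alpha$. □

In infinite dimensions, $M_1$ is optimal even for existence.

**Theorem 3.3.** *If $\dim H=\infty$ and $M>M_1$, there is a translation problem in $H$ with $\|y^0\|\le M$ that has no solution.*

The proof rests on a lemma that will be used again in Section 4. It says that above $M_1$, translation problems encode the fixed point problems of slightly expansive mappings.

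Let $E$ be $\mathbb R^2$ or real $\ell^2$. Let $J$ rotate consecutive pairs of coordinates by a right angle, so that $J$ is a linear isometry with $\langle Jv,v\rangle=0$. Put $H=\mathbb C\oplus(E+iE)$, and let $S$ be the unit sphere of the real subspace $V=\mathbb C\oplus E$.

**Lemma 3.4.** *Let $r=1$ and $M>M_1$. There are $\varepsilon,\delta\in(0,1)$ with the following property. Let $K\subset E$ be a closed convex set containing $0$ and contained in the ball of radius $\varepsilon$ about $0$. Let $g:K\to K$ be $(1+\delta)$-Lipschitz. Then Lemma 2.6, applied to the mapping $W_g$ in (3.4) below, gives a translation problem such that:*

(a) *there is a feasible point $x^0$, depending on $g$ only through $g(0)$, with $\|y^0\|\le M$;*

(b) *every solution has the form $X(\zeta,v)$ with $(\zeta,v)\in S$, $v\in K$ and $g(v)=v$;*

(c) *every fixed point of $g$ arises from a solution in this way.*

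*Proof.* **Choice of constants.** Put $a=\operatorname{Re}c=m+\kappa A$. For fixed $\operatorname{Im}\lambda$, the quantity $|\lambda|-|\lambda-m|$ is nondecreasing in $\operatorname{Re}\lambda$, by convexity of the modulus. So its minimum over $D$ is attained at a point with real part at most $a$. Moving this point slightly towards $c$, we find $\lambda$ with
$$|\lambda-c|<\kappa A,\qquad m<\operatorname{Re}\lambda\le a,\qquad 0<|\lambda|-|\lambda-m|<M.$$

Choose $\mu_1\in(m,\operatorname{Re}\lambda)$ close to $m$, and put $b=|\lambda-\mu_1|$ and $\mu_2=2\operatorname{Re}\lambda-\mu_1$. We can arrange that $0<|\lambda|-b<M$ and $\mu_2\ne a$. Since $m<\mu_1<\mu_2<2a-m$ and $\mu_1<a$, we have $0<|\mu_j-a|<\kappa A$ for $j=1,2$. Fix $s<\kappa A$ larger than $|\lambda-c|$, $|\mu_1-a|$ and $|\mu_2-a|$.

By continuity there is $\varepsilon_1\in(0,1/2)$ such that, for $\|v\|\le\varepsilon_1$, the equation
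$$|\lambda-\mu|\sqrt{1-\|v\|^2}=b\tag{3.3}$$
has two real roots $\mu$, both satisfying $0<|\mu-a|<s$.

For $\zeta\in\mathbb C$, let $\sigma(\zeta)$ be the truncation to $[-s,s]$ of
$$\operatorname{Re}\Big(\lambda-\frac{b\,\bar\zeta}{\max\{|\zeta|^2,1/4\}}\Big)-a .$$
The function $\sigma$ is Lipschitz, say with constant $L$. Choose first $\delta$ and then $\varepsilon$ so small that
$$s(1+\delta)+\delta+L\varepsilon\le\kappa A,\qquad\varepsilon(1+s/\delta)\le\varepsilon_1,\qquad|\lambda|-b+s\varepsilon\le M.$$

**The mapping.** With $\pi=Proj_K$, define
$$W_g(\zeta,v+iv')=\big((\lambda-c)\zeta-b,\ \ \sigma(\zeta)g(\pi v)+\delta J(v-\pi v)\big).\tag{3.4}$$
Both $\pi$ and $I-\pi$ are nonexpansive. So $W_g$ is Lipschitz with constant at most $s(1+\delta)+L\varepsilon+\delta\le\kappa A$. This estimate uses only that $g$ is $(1+\delta)$-Lipschitz and bounded in norm by $\varepsilon$.

The point $x^0=X(\bar\lambda/|\lambda|,0)$ is feasible and satisfies $\|y^0\|\le|\lambda|-b+s\varepsilon$. This proves (a).

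**The solutions.** Let $(\zeta,v)\in S$ and $\nu=v-\pi v$. Projecting the normal cone condition onto $V$, we see that $X(\zeta,v)$ is a solution if and only if, for some real $\mu$,
$$(\lambda-\mu)\zeta=b,\qquad\sigma(\zeta)g(\pi v)+\delta J\nu=(\mu-a)v.\tag{3.5}$$

Suppose that (3.5) holds. Pairing the second equation with $Jv$ gives
$$\delta\|v\|(\|v\|-\varepsilon)\le\delta\langle\nu,v\rangle\le s\varepsilon\|v\|.$$
Hence $\|v\|\le\varepsilon_1$ and $|\zeta|>1/2$. By the first equation, $\mu$ is a root of (3.3) and $\mu=\lambda-b/\zeta$. Therefore $\sigma(\zeta)=\mu-a\ne0$.

Now pair the second equation with $\nu$ and divide by $\sigma(\zeta)$. Since $g(\pi v)\in K$, we get
$$0=\langle g(\pi v)-v,\nu\rangle=\langle g(\pi v)-\pi v,\nu\rangle-\|\nu\|^2\le-\|\nu\|^2.$$
So $v\in K$, and (3.5) gives $g(v)=v$. This proves (b).

Conversely, suppose that $g(v)=v$. Take a root $\mu$ of (3.3) and put $\zeta=b/(\lambda-\mu)$. Then $(\zeta,v)\in S$, $\sigma(\zeta)=\mu-a$, and (3.5) holds. This proves (c). □

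*Proof of Theorem 3.3.* Let $K$ be the closed ball of radius $\varepsilon$ in $\ell^2$. We use the Lipschitz form of Kakutani's mapping (see [5]),
$$g(v)=\big(\delta(\varepsilon-\|v\|),v_1,v_2,\dots\big).$$
It maps $K$ into $K$ and is $(1+\delta)$-Lipschitz. A fixed point would have all its coordinates equal and would therefore be $0$, but $g(0)\ne0$. Lemma 3.4 gives the result. □

**Remark 3.5.**

1. For convex values, Theorem 3.2 applies with every $r$, provided the inequality in (2.2) holds for all $z$. This recovers existence in the range $\kappa<\alpha/\beta$ of [8].
2. For a fixed set ($\kappa=0$) and $\alpha<\beta$, the proofs of Theorems 3.1 and 3.2 remain valid, with $\mu^*=m=\alpha$ and $M_1=M_2=r(\beta-\sqrt{\beta^2-\alpha^2})$. So when $\alpha<\beta$, the gap between the two thresholds requires both nonconvexity and motion.
3. If $\alpha/\beta\le\kappa<1$, then $D$ contains a nonzero purely imaginary number. Using it in the example of Theorem 3.1(ii) gives unsolvable problems with $\|y^0\|$ arbitrarily small.

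## 4. EXTENSION

In finite dimensions, solutions still exist between $M_1$ and $M_2$, so one might hope that a better algorithm covers this range. We now extend the obstruction of Theorem 3.3 to show that no method does so with a uniform rate.

A *method* for translation problems is given $F$, $S$, $x^0$ and all the constants. It chooses query points $x$ adaptively, possibly at random, and finally returns a point. Each query reveals $f(x)$, and hence the entire set $C(x)$. Computation between queries is unrestricted.

Below $M_1$, Theorem 3.2 reaches distance $\varepsilon_0$ from a solution with $O(\log(1/\varepsilon_0))$ queries, in every dimension.

**Theorem 4.1.** *For every $M>M_1$ there is $\varepsilon_0>0$ with the following property. For every $N$ and every method making at most $N$ queries, there is a solvable translation problem in $\mathbb R^6$ with $\|y^0\|\le M$ on which, with probability at least $1/3$, the returned point is at distance at least $\varepsilon_0$ from every solution.*

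The proof hides a fixed point in a thin strip. Impossibility results of this kind are classical for fixed point problems under the absolute error criterion; see [12].

*Proof.* Take $r=1$ and apply Lemma 3.4 with $E=\mathbb R^2$, so that $H=\mathbb C^3=\mathbb R^6$. Put $\ell=\varepsilon/2$ and $K=[-\ell,\ell]^2$. Let
$$\omega=\frac{(1-\kappa)\ell}{36\cdot2^N},\qquad\gamma=\frac{\delta\omega}{4\ell}.$$

**The problems.** Let $t\in[\ell/4,\ell/2]$ and $e\in\{-\ell,\ell\}$. Let $\chi(v)$ be the truncation of $(t-v_1)/\omega$ to $[-1,1]$, and define
$$g_{t,e}(v)=v+\gamma\big(\ell\chi(v),\ (1-|\chi(v)|)(e-v_2)\big).$$
The Lipschitz constant of $g_{t,e}-I$ is at most $\gamma(3\ell/\omega+1)\le\delta$. The two coordinates move towards $t$ and $e$ without passing them, so $g_{t,e}(K)\subset K$. The only fixed point is $(t,e)$.

Put $g_\pm(v)=v\pm(\gamma\ell,0)$. Then $g_{t,e}=g_+$ where $v_1\le t-\omega$, and $g_{t,e}=g_-$ where $v_1\ge t+\omega$. In particular $g_{t,e}(0)=g_+(0)$. So Lemma 3.4 gives solvable problems that share the same $F$, $S$ and $x^0$.

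The mappings $g_+$, $g_-$ and the identity are nonexpansive and bounded by $\varepsilon$ on $K$. Hence (3.4) and Lemma 2.6 also define bijections $X_+$, $X_-$ and $X_{\rm id}$.

**One query.** Given $x$, let $u^\pm=X_\pm^{-1}(x)$. We have $\|W_{g_+}-W_{g_-}\|\le2s\gamma\ell\le A\omega$ everywhere. So the equation $X_+(u^+)=X_-(u^-)$ gives
$$\|u^+-u^-\|\le\frac{\omega}{1-\kappa}.$$
Let $v^\pm$ be the component of $u^\pm$ in $E$, and let $p^\pm$ be the first coordinate of $\pi v^\pm$.

If $t\ge p^++\omega$, then $W_{g_{t,e}}(u^+)=W_{g_+}(u^+)$, and the answer is $f(x)=x-u^+$. Similarly, if $t\le p^--\omega$, the answer is $x-u^-$. The remaining values of $t$ lie in an exceptional interval of length at most $3\omega/(1-\kappa)$, determined by $x$.

**All queries.** Fix a deterministic method. Supplying it with all sequences of answers of these two kinds generates fewer than $2^N$ query points. Their exceptional intervals have total length at most $\ell/12$, which is one third of the range of $t$. For $t$ outside these intervals, the method receives the same answers for $e=\ell$ and $e=-\ell$, and so returns the same point.

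By Lemma 3.4(b), every solution for $(t,e)$ has the form $X_{\rm id}(\zeta,(t,e))$, because $g_{t,e}$ agrees with the identity at its fixed point. By Lemma 2.6, $X_{\rm id}^{-1}$ is $(1+\kappa)$-Lipschitz. The solution sets for $e=\ell$ and $e=-\ell$ are therefore at distance at least $2\ell/(1+\kappa)>\varepsilon/2$. The common output is at distance at least $\varepsilon_0:=\varepsilon/4$ from one of them.

Thus, when $t$ and $e$ are uniform and independent, every deterministic method fails with probability at least $\frac23\cdot\frac12=\frac13$. Averaging over the random choices of a randomized method completes the proof. □

## 5. CONCLUSION

For problems satisfying $\mathcal A_2$, a bound $M$ on $\|F(x^0)\|$ leads to three regimes.

- If $M<M_1$, a solution exists and can be computed at a linear rate independent of the dimension.
- If $M_1<M\le M_2$, a solution exists in finite dimensions but need not exist in infinite dimensions. From dimension six on, it cannot be located at any uniform rate.
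- If $M>M_2$, existence can fail already in the plane.

We have not settled the endpoint $M=M_1$, apart from existence in finite dimensions, nor whether Theorem 4.1 holds in dimensions below six. Theorem 4.1 concerns the distance to the solution set and does not exclude methods that only make a residual small. It would also be of interest to find the corresponding thresholds for the set-valued perturbations considered in [3, Theorem 4.4].
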